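# FRITES Revisited: A Short Proof of Posterior Convergence via Subtracting a Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models provide priors for Bayesian inverse problems. The FRITES algorithm samples the resulting posterior by alternating a tilted forward SDE with the usual reverse SDE, and its main guarantee is convergence in total variation from every initial distribution. The original proof rests on the theory of Harris chains. The most direct alternative we know combines an overlap estimate, a renormalization and an argument by contradiction. We give a proof in which convergence follows from one linear recursion, obtained by subtracting a constant from the transition density and applying the triangle inequality. No convergence or recurrence theorem for Markov chains is used. The same recursion gives a finite-step bound. We also show that the logarithmic iteration count announced for FRITES is false under its stated assumptions, and we prove it under the integrability condition that the original argument uses implicitly.

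## 1 Introduction

In an inverse problem, a signal has to be inferred from an indirect and noisy measurement $y$. Given a prior $p_0$, the Bayesian answer is the posterior $q_0\propto p(y\mid\cdot)\,p_0$. When the prior is a score-based diffusion model (Song et al., 2021), one would like to sample $q_0$ with the prior score and the likelihood alone.

Building on the tilted transport of Bruna & Han (2024), the FRITES paper (Anonymous, 2027) constructs a Markov chain for this purpose. Its main result, Theorem 2 there, says that the chain converges to $q_0$ in total variation from any initial law. The proof establishes positivity and reversibility of the kernel, and then leaves the convergence itself to Harris-chain theory (Tierney, 1994). That citation could be replaced by a coupling argument (Kulik & Scheutzow, 2015), an entropy argument (Yu, 2008), or the recent elementary argument of Forré (2026). Each of these has several stages. Appendix A compares them with ours.

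In this paper we show that Doeblin's argument for kernels bounded below already suffices, if one allows the remainder kernel to be negative. Our contributions are the following.

- **Proof.** We prove the main theorem of the FRITES paper at every admissible time horizon (Theorem 2). After the kernel has been computed, the whole argument is the two short steps of Appendix C.2. No lemma of that paper is assumed.
- **Assumptions.** The prior may be any probability measure. For linear measurements, no Novikov condition is needed.
- **Rates.** We obtain an unconditional finite-step bound, and a geometric one for square-integrable kernels (Theorem 3). A counterexample shows that the geometric bound needs an extra hypothesis (Proposition 1).

## 2 Preliminaries

We write $\|\mu-\nu\|_{\rm TV}=\sup_B|\mu(B)-\nu(B)|$. The law of a chain with kernel $K$ and initial law $p$ after $N$ steps is $pK^N$.

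### 2.1 Diffusion models

The Ornstein–Uhlenbeck (OU) process $\mathrm dX_s=-X_s\,\mathrm ds+\sqrt2\,\mathrm dW_s$ on $\mathbb R^d$ has transition density

$$g_s(x,z)=\mathcal N\big(z;\,e^{-s}x,\,(1-e^{-2s})I\big).$$

If $X_0\sim p_0$, then for $s>0$ the density $p_s(z)=\int g_s(x,z)\,p_0(\mathrm dx)$ is smooth and positive, and it solves

$$\partial_sp_s=\nabla\cdot(xp_s)+\Delta p_s. \tag{1}$$

The reverse SDE from noise level $t$ is

$$\mathrm dY_s=\big(Y_s+2\nabla\log p_{t-s}(Y_s)\big)\,\mathrm ds+\sqrt2\,\mathrm dW_s,\qquad 0\le s<t. \tag{2}$$

Its terminal law is the weak limit of the law of $Y_s$ as $s\uparrow t$. For a solution continuous on $[0,t]$, this is the law of $Y_t$. As in the FRITES theorem, the score is exact.

### 2.2 Bayesian inverse problems and tilted transport

Let $\mathcal L_0$ be the log-likelihood, so that $q_0\propto e^{\mathcal L_0}p_0$. Tilted transport extends $\mathcal L_0$ to a *likelihood path* $\mathcal L_s$, chosen so that the reverse SDE carries the laws $q_s\propto e^{\mathcal L_s}p_s$ into one another. Adding a function of $s$ to $\mathcal L_s$ changes neither $q_s$ nor $\nabla\mathcal L_s$. We therefore absorb the normalizing constants and write

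$$h_s=e^{\mathcal L_s},\qquad q_s=h_sp_s .$$

The defining property of the path then reads (see Appendix B.1)

$$\partial_sh_s-x\cdot\nabla h_s+\Delta h_s=0. \tag{3}$$

For a linear measurement $y=Ax+\mathcal N(0,\sigma_y^2I)$, put $Q=\sigma_y^{-2}A^\top A$ and $b=\sigma_y^{-2}A^\top y$. Up to a function of $s$, the path of Bruna & Han (2024) is

$$\mathcal L_s(x)=-\tfrac12x^\top Q_sx+x^\top b_s,\qquad \dot Q_s=2(I+Q_s)Q_s,\quad \dot b_s=(I+2Q_s)b_s, \tag{4}$$

with $(Q_0,b_0)=(Q,b)$. It exists for $s<T^*=\frac12\log(1+\|Q\|^{-1})$. By its stated convention, the FRITES paper also writes $T^*$ for a horizon $T^*-\delta$ short of the blow-up. We call the horizon $t$ throughout.

## 3 Method

### 3.1 Kernels of the forward and reverse processes

One FRITES iteration first runs

$$\mathrm dX_s=\big(-X_s+2\nabla\mathcal L_s(X_s)\big)\,\mathrm ds+\sqrt2\,\mathrm dW_s,\qquad 0\le s\le t, \tag{5}$$

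and then runs Eq. (2) from $Y_0=X_t$. Let $F_t$ and $R_t$ be the kernels of these two stages, and let $K_t(x,\cdot)=\int F_t(x,\mathrm dz)R_t(z,\cdot)$.

**Assumption 1 (Likelihood path).** *The prior $p_0$ and the posterior $q_0=h_0p_0$ are probability measures, and:*

(i) ***(Consistency)*** *$h=e^{\mathcal L}$ is a $C^{1,2}$ solution of Eq. (3) on $[0,t]\times\mathbb R^d$.*

(ii) ***(Integrability)*** *Either $h$ is bounded on $[0,t]\times\mathbb R^d$, or $\mathbb E\exp\int_0^t\|\nabla\mathcal L_s(X_s)\|^2\,\mathrm ds<\infty$ for the OU process $X$ from every starting point.*

This covers the setting of the FRITES paper. Condition (i) is the definition of the path, with the smoothness that paper uses when it applies Itô's formula to $\mathcal L$. The second alternative in (ii) is its Novikov condition. Its assumption of a positive prior density is not needed. For linear measurements, Assumption 1 holds for every prior and every $t\in(0,T^*)$, as checked in Appendix B.1.

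**Theorem 1 (Transition kernels).** *Under Assumption 1, for all $x$ and $z$,*

$$F_t(x,\mathrm dz)=\frac{g_t(x,z)h_t(z)}{h_0(x)}\,\mathrm dz,\qquad R_t(z,\mathrm dx')=\frac{g_t(x',z)}{p_t(z)}\,p_0(\mathrm dx'). \tag{6}$$

*Hence $K_t(x,\mathrm dx')=k(x,x')\,q_0(\mathrm dx')$, where*

$$k(x,x')=\frac1{h_0(x)h_0(x')}\int g_t(x,z)\,g_t(x',z)\,\frac{h_t(z)}{p_t(z)}\,\mathrm dz \tag{7}$$

*is symmetric and strictly positive.*

The formulas in Eq. (6) also appear in the FRITES paper. Appendix C.1 derives both from the classical $h$-transform of Doob (1957).

### 3.2 Convergence to the invariant measure

The next statement contains Theorem 2 and Corollary 1 of the FRITES paper.

**Theorem 2 (Convergence).** *Under Assumption 1, $q_0$ is the unique invariant probability measure of $K_t$, and every initial distribution $p$ satisfies*

$$\lim_{N\to\infty}\|pK_t^N-q_0\|_{\rm TV}=0 .$$

The proof is in Appendix C.2. The error $K_t^N(x,B)-q_0(B)$ has mean zero under $q_0$, so its evolution does not change when $k$ is replaced by $k-\varepsilon$. If $k\ge\varepsilon$ everywhere, this is Doeblin's contraction by the factor $1-\varepsilon$. In general, since the error is bounded by one, the pairs with $k<\varepsilon$ cost at most $2\varepsilon\beta(\varepsilon)$ per step, where

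$$\beta(\varepsilon)=(q_0\otimes q_0)\{(x,x'):k(x,x')<\varepsilon\}. \tag{8}$$

The accumulated cost is at most $2\beta(\varepsilon)$, which tends to zero with $\varepsilon$ because $k>0$.

### 3.3 Mixing time

The same estimate controls a finite number of iterations.

**Theorem 3 (Finite-step error bounds).** *Let Assumption 1 hold.*

(i) *For all $p$ with $\chi^2(p\,\|\,q_0)<\infty$, all $N\ge1$ and all $\varepsilon\in(0,1)$,*

$$\|pK_t^N-q_0\|_{\rm TV}\le\sqrt{(1-\varepsilon)^N+2\beta(\varepsilon)}\;\sqrt{\chi^2(p\,\|\,q_0)} .$$

(ii) *If $k\in L^2(q_0\otimes q_0)$, there is $\lambda\in(0,1)$ such that, for all such $p$ and $N$,*

$$\|pK_t^N-q_0\|_{\rm TV}\le\lambda^N\sqrt{\chi^2(p\,\|\,q_0)} .$$

The proof is in Appendix C.3. To reach error $\varepsilon_{\rm acc}\sqrt{\chi^2(p\,\|\,q_0)}$, it suffices by (i) to choose $\varepsilon$ with $\beta(\varepsilon)\le\varepsilon_{\rm acc}^2/4$ and take $N\ge\varepsilon^{-1}\log(2/\varepsilon_{\rm acc}^2)$. Under (ii), it suffices to take $N\ge\log(1/\varepsilon_{\rm acc})/(1-\lambda)$.

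Theorem 3 and Corollary 2 of the FRITES paper assert the logarithmic count without assuming $k\in L^2(q_0\otimes q_0)$. The proof there (Appendix C.7, Step 1) uses this square-integrability without establishing it. Without an extra hypothesis, the assertion is false.

**Proposition 1 (No geometric rate in general).** *Take any linear problem and any $t\in(0,T^*)$. Append one unobserved coordinate with an independent standard Cauchy prior. Let $p$ be the posterior conditioned on this coordinate being positive. Then $\chi^2(p\,\|\,q_0)=1$, and*

$$\|pK_t^N-q_0\|_{\rm TV}\ge\frac{e^{-2t}}{512\,N^2}\qquad\text{for all }N\ge1 .$$

The added coordinate changes neither the tilt nor $T^*$, and it preserves positivity of the prior density. So the enlarged problem meets the assumptions of the FRITES paper whenever the original one does. Appendix C.4 gives the proof and an explicit instance.

## 4 Conclusion

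The FRITES kernel has a positive symmetric density with respect to the posterior. Subtracting a constant from this density proves convergence from every initial law and gives a finite-step bound. A geometric rate holds when the density is square-integrable, and it can fail otherwise.

Like the original theorem, these results concern the exact kernel. For nonlinear measurements they presuppose an exact likelihood path, and they do not cover its Euler approximation. We make no claim about how $\beta$ or $\lambda$ depends on the dimension.

# Appendix

Appendix A discusses earlier work and the origin of the ideas used here. Appendix B supplies background on likelihood paths and stochastic calculus. Appendix C contains the proofs.

## A Related works

A first line of work proves that a chain with an invariant law and a positive transition density converges, a fact that goes back to Doob (1948). The usual route is through Harris recurrence (Tierney, 1994), and Asmussen & Glynn (2011) shorten the recurrence step by using the ergodic theorem. Kulik & Scheutzow (2015) construct a coupling and show that it succeeds, using martingale convergence and Birkhoff's theorem. For two-block Gibbs samplers, one can instead view the iterations as alternating projections, in $L^2$ (Diaconis et al., 2010) or in relative entropy (Yu, 2008). Those arguments first construct a limit and then identify it.

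The closest proof to ours, and the most elementary we know, is that of Forré (2026, Theorem B and Section 1.3), which also adapts Doeblin's argument. In our notation, it has five stages:

1. The distance between two evolving laws does not increase.
2. The class of laws bounded by $Mq_0$ is preserved.
3. The images of any two laws in that class overlap by a fixed amount.
4. If the limiting distance were positive, renormalizing the positive and negative parts of the difference would give a contradiction.
5. Truncation extends the result to all initial laws.

We keep the truncation and replace stages 1–4 by the recursion in Eq. (10). This also produces a finite-step bound, which the argument by contradiction does not. Forré's criterion additionally covers kernels with singular parts, which do not arise here.

A second line of work obtains geometric decay up to an additive error. Examples are $s$-conductance (Lovász & Simonovits, 1993), weak Poincaré inequalities (Röckner & Wang, 2001; Andrieu et al., 2023), and local contraction estimates (Daeijavad & Asoodeh, 2026; Oberdörster, 2026a;b). Our Eq. (11) has this familiar form. Subtracting a common part of the kernel is Doeblin's idea; see Cañizo & Mischler (2021, Section 2) for a modern account. Our simplification is to subtract a constant that need not be a lower bound, and to apply the resulting signed kernel to $K_t^N(\cdot,B)-q_0(B)$, which is bounded automatically. No contraction region, overlap bound or functional inequality has to be established first.

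A third group of papers studies chains with the structure of Eq. (6). This is a data augmentation scheme (Tanner & Wong, 1987) closely related to the proximal sampler (Lee et al., 2021), whose two stages Chen et al. (2022) interpret as forward and backward diffusions. Wang et al. (2026) give a Gibbs sampler with a diffusion prior that is exact for linear Gaussian measurements up to a critical noise level. Geometric convergence of Gibbs samplers with square-integrable kernels is classical (Schervish & Carlin, 1992), so Theorem 3(ii) is a short derivation of a known type of result. The heavy-tail obstruction in Proposition 1 is known for the proximal sampler (He et al., 2024).

## B Preliminaries and backgrounds

### B.1 Tilted transport background

**The consistency equation.** In terms of the noise level $s$, the Fokker–Planck equation of the reverse SDE is $\partial_sq_s=\nabla\cdot((x+2\nabla\log p_s)q_s)-\Delta q_s$. For $q_s=h_sp_s$, the product rule and Eq. (1) give

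$$\partial_sq_s-\nabla\cdot\big((x+2\nabla\log p_s)q_s\big)+\Delta q_s=p_s\,\big(\partial_sh_s-x\cdot\nabla h_s+\Delta h_s\big).$$

Since $p_s>0$, that Fokker–Planck equation is equivalent to Eq. (3).

**Linear measurements.** For the quadratic in Eq. (4), the two ODEs cancel all terms that depend on $x$ in

$$\partial_s\mathcal L_s-x\cdot\nabla\mathcal L_s+\Delta\mathcal L_s+\|\nabla\mathcal L_s\|^2=\|b_s\|^2-\operatorname{tr}Q_s .$$

Subtract from $\mathcal L_s$ the antiderivative of the right-hand side for which $\int e^{\mathcal L_0}\,\mathrm dp_0$ becomes $1$. Then $h=e^{\mathcal L}$ satisfies Assumption 1(i).

For (ii), choose $m$ with $Qm=b$, which is possible because $A^\top A$ and $A^\top$ have the same range. The ODEs are solved by

$$Q_s=e^{2s}Q\big(I-(e^{2s}-1)Q\big)^{-1}\succeq0,\qquad b_s=e^{-s}Q_sm .$$

The quadratic in Eq. (4) is therefore at most $\frac12e^{-2s}m^\top Q_sm$. So $h$ is bounded on $[0,t]\times\mathbb R^d$ for every $t<T^*$.

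### B.2 Stochastic calculus

Besides Itô's formula, the proof of Theorem 1 uses two textbook facts (Karatzas & Shreve, 1991, Sections 3.5, 5.2 and 5.3).

**Girsanov's theorem.** Let $\theta$ be continuous and adapted, and let $\mathrm dM_s=M_s\,\theta_s\cdot\mathrm dW_s$ with $M_0=1$. Suppose that $M$ is bounded on $[0,\tau]$, or that $\mathbb E\exp(\frac12\int_0^\tau\|\theta_s\|^2\,\mathrm ds)<\infty$. Then $M_\tau\,\mathrm d\mathbb P$ is a probability measure, under which $W_s-\int_0^s\theta_r\,\mathrm dr$ is a Brownian motion on $[0,\tau]$.

**Uniqueness.** Suppose an SDE has a constant diffusion coefficient and a drift that is locally Lipschitz in space, uniformly in time. Then it has at most one solution law from each starting point.

## C Proof of theoretical results

### C.1 Proof of Theorem 1

*Proof.* **Step 1: Doob's transform.** For $c=\pm1$, let $\mathrm d\xi_s=c\,\xi_s\,\mathrm ds+\sqrt2\,\mathrm dW_s$ with $\xi_0=x$, and let $\gamma_s$ be the transition density of $\xi$. Let $H>0$ be a $C^{1,2}$ solution of $\partial_sH+c\,x\cdot\nabla H+\Delta H=0$ on $[0,\tau]\times\mathbb R^d$. By Itô's formula, $M_s=H_s(\xi_s)/H_0(x)$ satisfies

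$$\mathrm dM_s=M_s\,\theta_s\cdot\mathrm dW_s,\qquad\theta_s=\sqrt2\,\nabla\log H_s(\xi_s).$$

Under either hypothesis of Girsanov's theorem, reweighting by $M_\tau$ turns $\xi$ into a solution of the SDE with drift $cx+2\nabla\log H_s(x)$. This drift is locally Lipschitz. So the solution of that SDE from $x$ has, at time $\tau$, the density

$$z\longmapsto\gamma_\tau(x,z)\,H_\tau(z)/H_0(x). \tag{9}$$

**Step 2: The two kernels.** Take $c=-1$, $H=h$ and $\tau=t$. By Assumption 1, Step 1 applies, and Eq. (9) is the formula for $F_t$.

Next take $c=1$, $H_s=e^{sd}p_{t-s}$ and $\tau<t$. This $H$ is bounded, and it solves the required equation by Eq. (1). The transformed SDE is Eq. (2), and comparing Gaussian densities gives $\gamma_\tau(z,x')=e^{-\tau d}g_\tau(x',z)$. Hence, from $Y_0=z$, the density of $Y_\tau$ is

$$x'\longmapsto g_\tau(x',z)\,p_{t-\tau}(x')/p_t(z).$$

As $\tau\uparrow t$, we have $g_\tau(\cdot,z)\to g_t(\cdot,z)$ uniformly and $p_{t-\tau}\to p_0$ weakly. This gives the formula for $R_t$.

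Composing the kernels and substituting $p_0=q_0/h_0$ gives Eq. (7). Its integrand is positive and symmetric in $x$ and $x'$. □

### C.2 Proof of Theorem 2

*Proof.* Since $K_t$ is a Markov kernel and $k$ is symmetric, $k$ integrates to one against $q_0$ in either variable. In particular, $q_0$ is invariant.

**Step 1: Subtracting a constant.** Fix a Borel set $B$ and $\varepsilon\in(0,1)$, and put

$$u_N(x)=K_t^N(x,B)-q_0(B),\qquad a_N=\int|u_N|\,\mathrm dq_0 .$$

Then $|u_N|\le1$, and $\int u_N\,\mathrm dq_0=0$ by invariance. Therefore

$$u_{N+1}(x)=\int\big(k(x,x')-\varepsilon\big)\,u_N(x')\,q_0(\mathrm dx').$$

Take absolute values, use $|k-\varepsilon|\le(k-\varepsilon)+2\varepsilon\mathbf 1_{\{k<\varepsilon\}}$, and integrate against $q_0(\mathrm dx)$. The term $k-\varepsilon$ integrates in $x$ to $1-\varepsilon$. In the other term, bound $|u_N|$ by one. This gives

$$a_{N+1}\le(1-\varepsilon)\,a_N+2\varepsilon\beta(\varepsilon). \tag{10}$$

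Since $a_0\le1$, induction yields

$$a_N\le(1-\varepsilon)^N+2\beta(\varepsilon). \tag{11}$$

**Step 2: An arbitrary initial law.** The law $pK_t$ has density $f=\int k(x,\cdot)\,p(\mathrm dx)$ with respect to $q_0$, so $pK_t^{N+1}(B)-q_0(B)=\int fu_N\,\mathrm dq_0$. For any $M>0$ we have $f|u_N|\le M|u_N|+(f-M)_+$. As the bound in Eq. (11) does not depend on $B$,

$$\|pK_t^{N+1}-q_0\|_{\rm TV}\le M(1-\varepsilon)^N+2M\beta(\varepsilon)+\int(f-M)_+\,\mathrm dq_0 .$$

Let $N\to\infty$, then $\varepsilon\to0$, then $M\to\infty$. The three terms vanish in turn: the second because $k>0$, and the third because $f$ is integrable. Applying this convergence to an invariant $p$ shows that $p=q_0$. □

### C.3 Proof of Theorem 3

*Proof.* Norms and inner products are those of $L^2(q_0)$. Since $u_N$ has mean zero, Cauchy–Schwarz gives

$$|pK_t^N(B)-q_0(B)|=\Big|\Big\langle\frac{\mathrm dp}{\mathrm dq_0}-1,\,u_N\Big\rangle\Big|\le\|u_N\|\sqrt{\chi^2(p\,\|\,q_0)}. \tag{12}$$

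**Proof of (i).** We have $\|u_N\|^2\le a_N$ because $|u_N|\le1$. Now apply Eq. (11).

**Proof of (ii).** The operator $K_t$ is self-adjoint by symmetry of $k$, and it is a contraction by Jensen's inequality and invariance. Let $\Pi f=\int f\,\mathrm dq_0$. By Eq. (11), $K_t^Nf\to\Pi f$ in $L^2(q_0)$ when $f$ is an indicator. By linearity and density, this holds for every $f\in L^2(q_0)$.

Write $k_x=k(x,\cdot)$, which lies in $L^2(q_0)$ for almost every $x$. Then $(K_t^{N+1}-\Pi)f(x)=\langle K_t^Nk_x-1,f\rangle$, so

$$\|K_t^{N+1}-\Pi\|^2\le\int\|K_t^Nk_x-1\|^2\,q_0(\mathrm dx).$$

The integrand tends to zero and is bounded by the integrable function $\|k_x\|^2$. Hence the integral tends to zero. By self-adjointness,

$$\|K_t-\Pi\|^N=\|(K_t-\Pi)^N\|=\|K_t^N-\Pi\|,$$

so $\|K_t-\Pi\|\le\lambda$ for some $\lambda\in(0,1)$. Thus $\|u_N\|=\|(K_t^N-\Pi)\mathbf 1_B\|\le\lambda^N$, and Eq. (12) finishes the proof. □

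### C.4 Proof of Proposition 1

*Proof.* The tilt does not involve the added coordinate, so this coordinate is standard Cauchy under $q_0$. The density $\mathrm dp/\mathrm dq_0$ equals $2$ where the coordinate is positive and $0$ elsewhere. Hence $\chi^2(p\,\|\,q_0)=1$.

**Step 1: The chain takes short steps.** Run the chain from $q_0$. Let $U_n$ be the added coordinate after $n$ iterations, and let $V_n$ be its value after the next forward stage.

By Eq. (6), the pair (state before an iteration, intermediate state) has law $p_0(\mathrm dx)\,g_t(x,z)\,h_t(z)\,\mathrm dz$. So does the pair (state after the iteration, intermediate state). Since $h_t$ ignores the added coordinate, both $e^tV_n-U_n$ and $e^tV_n-U_{n+1}$ have law $\mathcal N(0,e^{2t}-1)$. The triangle inequality in $L^2$ then gives

$$\mathbb E\,(U_N-U_0)^2\le4N^2e^{2t}.$$

**Step 2: The left tail fills slowly.** Let $r=64e^{2t}N^2$, and let $B$ be the set where the added coordinate is below $-r$. By Chebyshev's inequality,

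$$pK_t^N(B)=2\,\mathbb P(U_0>0,\ U_N<-r)\le\frac{8N^2e^{2t}}{r^2}=\frac1{8r}.$$

On the other hand, $q_0(B)=\pi^{-1}\arctan(1/r)\ge1/(4r)$ because $r\ge1$. The total variation distance is therefore at least $1/(8r)=e^{-2t}/(512N^2)$. □

**An explicit instance.** Take $d=2$, $A=(1\ \ 0)$, $y=0$, $\sigma_y=1$ and $p_0=\mathcal N(0,1)\otimes\text{Cauchy}$. Then $T^*=\frac12\log2$, and the tilt is $-\frac12\kappa_sx_1^2$ with $\kappa_s=e^{2s}/(2-e^{2s})$. It is smooth and bounded above, and the prior density is positive.

The Novikov condition also holds for every horizon $t\le T^*/2$. If $\xi$ is the first coordinate of the OU process, Jensen's inequality gives

$$\mathbb E\exp\int_0^t\kappa_s^2\xi_s^2\,\mathrm ds\le\frac1t\int_0^t\mathbb E\exp\big(t\kappa_t^2\xi_s^2\big)\,\mathrm ds .$$

Each $\xi_s$ is Gaussian with bounded mean and variance at most $1-e^{-2t}$. Since $2t\kappa_t^2(1-e^{-2t})<0.6$, the right-hand side is finite. All four regularity conditions of the FRITES paper thus hold on $[0,t]$, while the error is at least a constant times $N^{-2}$.
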